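# Incentive Compatibility Constraints in Continuous Time: a Well Posed Equation for the Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider infinite horizon control of a possibly degenerate diffusion, where the continuation payoff of each of $N$ agents must stay above an outside option depending on the state and on the control. Plans may be relaxed and randomized, controls are bounded or superlinearly costly, and the data satisfy standard continuity conditions and a Lyapunov growth condition. No controllability, concavity or strict feasibility is assumed. We exhibit a Hamilton-Jacobi equation in the state and the welfare weights which involves only the data, needs no boundary conditions, and has exactly one viscosity solution in a growth class. The constrained value function is the slope of this solution at zero weights, and the feasible region is the set where the slope is finite. Under the same upper growth bound, the value function is also the largest subsolution of a constrained Hamilton-Jacobi-Bellman equation. With one agent and no noise, randomization is unnecessary, and under a convexity condition ordinary controls suffice. Finally, we show that no local notion of solution in the state variable alone characterizes the value function in general.

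**Key words:** Optimal Control, Incentive Compatibility Constraints, Viscosity Solutions, Comparison Principle, Recursive Multipliers.

**Classifications:** (JEL) C61, D86, E61; (AMS) 49L25, 93E20.

## 1 Introduction

This paper concerns control problems in which a plan must remain acceptable, at every date, to agents who are free to leave it. An agent accepts as long as his continuation payoff is at least an outside option $D(x,c)$, where $x$ is the current state and $c$ the current control. Such constraints arise in the exploitation of common resources, in risk sharing without commitment and in the design of sustainable policies. The region $E$ of states from which an acceptable plan exists is itself unknown.

A general continuous time theory was developed in [Barucci, Gozzi and Święch, 1998], hereafter [BGS], for one agent and deterministic dynamics. There the value function is shown to be a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation in $E$ (Theorem 4.2). It is also shown to lie below every supersolution that dominates it on the boundary of $E$ (Proposition 4.4). Both results use controllability conditions on the unknown admissible controls, and the second requires knowing $E$ and the boundary values. The equation does not have a unique solution. In discrete time the value function is the maximal subsolution [Rustichini, 1998], but Remark 4.5 of [BGS] indicates that this does not carry over without further restrictions.

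We characterize the value function and $E$ from the data alone, allowing controlled noise and $N$ agents. Let $L^c$ be the generator of the state, $g$ the vector of running payoffs, $A$ the state constraint and $\mu\in(0,\infty)^N$ the welfare weights. We assume that the data have the usual continuity properties, that controls are bounded or superlinearly costly, and that there is a Lyapunov function (Assumptions 2.1 and 2.2). Our main result, Theorem 4.2, states that

$$\rho U=\sup_{c}\Big\{L^cU+\mu\cdot g(x,c)-\sum_{i=1}^N\big(D_i(x,c)-\partial_{\mu_i}U\big)^+\Big\}-\min\{1,\operatorname{dist}(x,A)\}$$

has a unique viscosity solution on $\mathbb R^n\times(0,\infty)^N$ in a growth class. It also states that the best weighted payoff over relaxed, randomized, incentive compatible plans is

$$V(x,\mu)=\lim_{s\downarrow0}\frac{U(x,s\mu)}{s}.$$

The formula holds at every point, including discontinuities of $V$, and the limit is $-\infty$ exactly outside $E$.

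For one agent it follows that the value function is the largest subsolution, of suitable growth, of

$$\rho u=\sup\{L^cu+g(x,c):\ x\in A,\ D(x,c)\le u(x)\}.$$

This is the continuous time form of Rustichini's theorem. Maximality cannot be replaced by local conditions on $u$, even when $E$ is compact and the value function is Lipschitz on it (Proposition 6.1).

Unlike [BGS], we do not cover unbounded controls without a coercive cost. We also need a convexity condition, of the kind used there for existence of optimal controls, to return to ordinary controls. Section 6.3 shows that neither restriction can simply be deleted.

Most later work that we know of is in discrete time. The dynamic programming principle is studied in [Gozzi, Monte and Tessitore, 2018]. The use of welfare weights as states is due to [Marcet and Marimon, 2019]; see also [Pavoni, Sleet and Messner, 2018]. That public lotteries make such recursions exact without convexity is shown in [Bloise and Siconolfi, 2022] and [Shen, Kübler and Zhou, 2025]. In continuous time, multipliers lead to singular control problems for particular concave models [Miao and Zhang, 2015; Ha, Jeon and Kim, 2026]. For state constraints, controllability is avoided by passing to a penalized problem in higher dimension in [Altarovici, Bokanowski and Zidani, 2013] and [Bokanowski, Picarelli and Zidani, 2016]. We use the ideas of weights, lotteries and penalization from these works. In our equation the weights move with bounded speed and carry no noise, which makes a full comparison principle possible.

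Section 2 sets out the problem. Section 3 contains compactness results and dynamic programming inequalities, and Section 4 the main theorem. Section 5 treats one agent and Section 6 gives examples.

## 2 The Problem

Let $A\subset\mathbb R^n$, $C\subset\mathbb R^d$ and $\rho>0$. The drift $f$, the diffusion matrix $\sigma$, the payoffs $g=(g_1,\dots,g_N)$ and the outside options $D=(D_1,\dots,D_N)$ are defined on $\mathbb R^n\times C$. Inequalities and positive and negative parts of vectors are taken componentwise. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms, and set

$$L^c\phi=f(x,c)\cdot\nabla_x\phi+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,c)\nabla_x^2\phi\big),\qquad G=\max_ig_i,\qquad \ell=G^-.$$

The letters $K,K_\varepsilon$ denote constants that may change from line to line. The next two assumptions hold throughout Sections 2–5.

**Assumption 2.1**

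*(i) $A$ and $C$ are nonempty and closed, and $f,\sigma,g,D$ are continuous.*

*(ii) For $x$ in bounded sets, $f,\sigma$ are Lipschitz in $x$ and $g,D$ are uniformly continuous in $x$, uniformly in $c$.*

*(iii) For all $\varepsilon,R>0$ there is $K_{\varepsilon,R}$ such that*

$$|c|+|f(x,c)|+|\sigma(x,c)|^2\le\varepsilon\ell(x,c)+K_{\varepsilon,R}\qquad(|x|\le R,\ c\in C).\tag{1}$$

**Assumption 2.2** *There are $\delta\in(0,\rho/2]$, $c_0\in C$ and $\psi\in C^2(\mathbb R^n)$, with $\psi\ge1$ and $\psi(x)\to\infty$ as $|x|\to\infty$, such that for every $\varepsilon>0$ and all $(x,c)$*

$$L^c\psi(x)\le(\rho-2\delta)\psi(x)+\varepsilon\ell(x,c)+K_\varepsilon,\tag{2}$$

$$G^+(x,c)+|D^-(x,c)|_1+|g(x,c_0)|_1+|D(x,c_0)|_1\le\varepsilon\psi(x)+K_\varepsilon.\tag{3}$$

**Remark 2.3** Condition (1) is automatic if $C$ is compact. If $f,\sigma$ grow at most linearly in $x$, uniformly in $c$, and $g,D$ are bounded, then $\psi=1+\log(1+|x|^2)$ satisfies Assumption 2.2 for every $\rho>0$. Unbounded data appear in Section 6. ∎

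We use the relaxed formulation of [El Karoui et al., 1987]. Let $\Omega$ be the set of pairs $\omega=(X,m)$, where $X\in C([0,\infty);\mathbb R^n)$ and $m(dt,dc)=m_t(dc)\,dt$ with each $m_t$ a probability on $C$. It is a Polish space under locally uniform convergence of $X$ and weak convergence of $e^{-\rho t}m$.

The history $\omega^t=(X_{\cdot\wedge t},m|_{[0,t]\times C})$ depends continuously on $(t,\omega)$ and generates the $\sigma$-field $\mathcal F_t$. Taking left Lebesgue derivatives, we choose $m_t$ to be a Borel function of $(t,\omega^t)$. In integrals against $m$ the data are evaluated at $(X_t,c)$, and we write

$$\langle F\rangle_P=\mathbb E^P\int_0^\infty e^{-\rho t}F\,dm.$$

A *plan* starting at $x$ is a probability $P$ on $\Omega$ such that $X_0=x$ a.s., $\langle|g|_1\rangle_P<\infty$, and $\phi(X_t)-\int_0^tL^c\phi\,dm$ is a martingale for every $\phi\in C_c^2(\mathbb R^n)$. These plans form a convex set $\mathcal R(x)$. Under a plan, $X$ is a continuous semimartingale with drift $\int f\,dm$ and quadratic variation $\int\sigma\sigma^Tdm$. The payoff and the continuation payoff are

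$$J(P)=\langle g\rangle_P,\qquad W_t=\mathbb E^P\Big[\int_t^\infty e^{-\rho(s-t)}g\,dm\ \Big|\ \mathcal F_t\Big].$$

We use a version of $W$ that is Borel in $(t,\omega^t)$. The plan is *incentive compatible*, written $P\in\mathcal C(x)$, if

$$X_t\in A\quad\text{and}\quad W_t\ge D(X_t,c)\qquad P(d\omega)\,m(dt,dc)\text{-a.e.}\tag{4}$$

For $(x,\mu)\in\mathcal O=\mathbb R^n\times(0,\infty)^N$ define, with $\sup\emptyset=-\infty$,

$$V(x,\mu)=\sup_{P\in\mathcal C(x)}\mu\cdot J(P),\qquad E=\{x:\mathcal C(x)\ne\emptyset\}.$$

If $N=1$ and $\sigma=0$, an ordinary control $c(\cdot)$ with integrable discounted payoff is the Dirac mass at $(x(\cdot),\delta_{c(t)}dt)$. In that case (4) is the constraint of [BGS].

We measure violations of (4) by

$$\beta(x,c,w)=d_A(x)+|(D(x,c)-w)^+|_1,\qquad \Pi(P)=\langle\beta(X_t,c,W_t)\rangle_P,$$

where $d_A=\min\{1,\operatorname{dist}(\cdot,A)\}$. Thus $P$ is incentive compatible if and only if $\Pi(P)=0$. The penalized value function is

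$$U(x,\mu)=\sup_{P\in\mathcal R(x)}\{\mu\cdot J(P)-\Pi(P)\}.\tag{5}$$

Finally, $\mathcal G$ is the class of functions $u$ on $\mathcal O$ such that for every $\varepsilon>0$

$$|u(x,\mu)|\le(1+|\mu|_1)(\varepsilon\psi(x)+K_\varepsilon).$$

## 3 The Dynamic Programming Principle

We begin with an a priori estimate and a compactness property.

**Lemma 3.1** *We have $U\in\mathcal G$. Moreover, for $P\in\mathcal R(x)$ and $\varepsilon>0$,*

$$J_i(P)\le\varepsilon\psi(x)+K_\varepsilon,\qquad \langle\psi+|g|_1\rangle_P\le K\big(\psi(x)+(\mu\cdot J(P))^-\big),\tag{6}$$

*where $K$ is uniform for $\mu$ in compact subsets of $(0,\infty)^N$.*

**Proof.** Let $\tau_R=\inf\{t:|X_t|\ge R\}$ and $\tau=T\wedge\tau_R$. Itô's formula and (2) give

$$\mathbb E[e^{-\rho\tau}\psi(X_\tau)]+2\delta\,\mathbb E\int_0^\tau e^{-\rho t}\psi(X_t)\,dt\le\psi(x)+\langle\ell\rangle_P+K.\tag{7}$$

Hence $\langle\psi\rangle_P\le K(\psi(x)+\langle\ell\rangle_P)$. By (3),

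$$J_i(P)\le\langle G^+\rangle_P-\langle\ell\rangle_P\le\varepsilon\psi(x)+K_\varepsilon-\tfrac12\langle\ell\rangle_P.$$

This proves the first estimate. Multiplying by $\mu_i$ and summing bounds $\langle\ell\rangle_P$, and then $\langle\psi\rangle_P$ and $\langle G^+\rangle_P$, by $K(\psi(x)+(\mu\cdot J)^-)$. The second estimate follows from $\mu_i\langle g_i^-\rangle_P\le(\mu\cdot J)^-+|\mu|_1\langle G^+\rangle_P$.

It remains to bound $U$ from below. By (2) and (3), $L^{c_0}\psi\le(\rho-\delta)\psi+K$. So the diffusion with constant control $c_0$ does not explode, and $\mathbb E\psi(X_t)\le K\psi(x)e^{(\rho-\delta)t}$. For its law $P$, Fubini's theorem and (3) give

$$|J(P)|_1+\Pi(P)\le\frac1\rho+\big\langle|D|_1+(1+t)|g|_1\big\rangle_P\le\varepsilon\psi(x)+K_\varepsilon.\qquad∎$$

**Lemma 3.2** *Let $\mathcal K_M$ be the set of plans with $|X_0|\le M$ and $\langle\psi+|g|_1\rangle_P\le M$. Then $\mathcal K_M$ is weakly compact. On $\mathcal K_M$, each $J_i$ is upper semicontinuous and $\Pi$ is lower semicontinuous. Moreover $\Pi$ is convex on $\mathcal R(x)$.*

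**Proof.** By (7), $P(\tau_R\le T)\to0$ as $R\to\infty$, uniformly on $\mathcal K_M$. For stopping times $\tau\le\tau'\le(\tau+h)\wedge T\wedge\tau_R$, (1) gives

$$\mathbb E\int_\tau^{\tau'}(|f|+|\sigma|^2)\,dm\le\varepsilon e^{\rho T}M+K_{\varepsilon,R}h.$$

Therefore $\mathbb E|X_{\tau'}-X_\tau|\to0$ uniformly as $h\to0$. These two facts are the tightness criterion of [Aldous, 1978] for the laws of $X$. The laws of $m$ are tight because $\inf_x(\psi+\ell)(x,c)\to\infty$ as $|c|\to\infty$.

If $F(t,\omega,c)$ is continuous and bounded below, then $P\mapsto\langle F\rangle_P$ is lower semicontinuous. So the bounds defining $\mathcal K_M$ pass to limits. For $\phi\in C^2_c$ and any $\varepsilon>0$, (1) shows that $L^c\phi$ differs from a bounded continuous function by at most $\varepsilon\ell$. Hence the martingale identities, tested against bounded continuous functions of the history, also pass to limits. Thus $\mathcal K_M$ is compact.

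On $\mathcal K_M$, the functional $\langle F\rangle_P$ is still lower semicontinuous if $F$ is continuous and

$$F\ge-\varepsilon\psi(X_t)-K_\varepsilon\quad\text{for every }\varepsilon>0.\tag{8}$$

Indeed, it is the uniform limit of $\langle F+\varepsilon\psi\rangle_P$. Taking $F=-g_i$ proves the claim about $J_i$.

Now let $\lambda=\lambda(t,\omega^t,c)\in[0,1]^N$ range over continuous functions that vanish when $t+|X_t|+|c|$ is large. Put $\Lambda_t=\int_0^t\lambda\,dm$. We claim that

$$\Pi(P)=\sup_\lambda\langle d_A+\lambda\cdot(D-W_t)\rangle_P=\sup_\lambda\langle d_A+\lambda\cdot D-\Lambda_t\cdot g\rangle_P.\tag{9}$$

In the first equality, $\ge$ is clear. For $\le$, take $\lambda_i=\kappa1_{\{D_i>W^i_t\}}$ with continuous cutoffs $\kappa(t+|X_t|+|c|)$ increasing to $1$. For fixed $\kappa$, the indicators can be approximated by continuous $[0,1]$-valued functions of $(t,\omega^t,c)$ in $L^1$ of the finite measure $\kappa|D-W_t|_1e^{-\rho t}\,dm\,dP$.

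For the second equality, $\int\lambda\,m_t(dc)$ is $\mathcal F_t$-measurable. We may therefore remove the conditional expectation in $W_t$ and apply Fubini's theorem.

The last integrand in (9) does not depend on $P$, is continuous, and satisfies (8). So $\Pi$ is a supremum of affine functionals that are lower semicontinuous on $\mathcal K_M$. ∎

**Proposition 3.3** *The supremum in (5) is attained and $U$ is upper semicontinuous. The functions $U_k(x,\mu)=kU(x,\mu/k)$ decrease to $V$ as $k\to\infty$. In particular $V$ is upper semicontinuous. For $x\in E$ the supremum defining $V$ is attained.*

**Proof.** By Lemma 3.1, almost optimal plans for $(x,\mu)$ in a compact subset of $\mathcal O$ lie in a single $\mathcal K_M$. Lemma 3.2 then gives the first sentence.

Next, $U_k=\sup_P\{\mu\cdot J-k\Pi\}$, so $U_k(x,\mu)$ decreases to some $a\ge V(x,\mu)$. Suppose $a>-\infty$ and let $P_k$ be maximizers. Then $\mu\cdot J(P_k)\ge a+k\Pi(P_k)$. By (6), the $P_k$ lie in a single $\mathcal K_M$ and $\Pi(P_k)\to0$. Any cluster point $P$ satisfies $\Pi(P)=0$ and $\mu\cdot J(P)\ge a$. ∎

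We will use three standard facts.

**(a) Conditioning and pasting** [Stroock and Varadhan, 1979, Theorems 1.2.10 and 6.1.2; El Karoui et al., 1987]. Let $P$ be a plan and $\theta$ a bounded stopping time. Let $P^\theta$ be the conditional law, given $\mathcal F_\theta$, of the path shifted by $\theta$. Then $P^\theta\in\mathcal R(X_\theta)$ a.s. Conversely, a solution of the martingale problem up to $\theta$ may be continued by a universally measurable family $P_y\in\mathcal R(y)$, evaluated at $y=X_\theta$. The result is a plan if $\langle|g|_1\rangle$ is finite.

For each $t$, on $\{\theta\le t\}$, the tower property identifies $W_t$ with the continuation payoff of $P^\theta$ at time $t-\theta$. Hence

$$\begin{aligned}J(P)&=\mathbb E\Big[\int_0^\theta e^{-\rho t}g\,dm+e^{-\rho\theta}J(P^\theta)\Big],\\ \Pi(P)&=\mathbb E\Big[\int_0^\theta e^{-\rho t}\beta(X_t,c,W_t)\,dm+e^{-\rho\theta}\Pi(P^\theta)\Big].\end{aligned}\tag{10}$$

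**(b) Selection** [Bertsekas and Shreve, 1978, Proposition 7.50]. Consider a Borel function on a Borel subset of a product of Polish spaces, with finite supremum on each nonempty section. For every $\varepsilon>0$ it has a universally measurable $\varepsilon$-maximizing selector, which is maximizing wherever the supremum is attained. This applies here because, by Lemma 3.2, $\{(y,P):P\in\mathcal R(y)\}$ is $\sigma$-compact and $J,\Pi$ are Borel on it.

**(c) Minimax** [Fan, 1953]. Let $F(P,\nu)$ be real valued, concave in $P$ on a convex set, and convex and continuous in $\nu$ on a compact convex set. Then $\sup_P\inf_\nu F=\inf_\nu\sup_PF$.

The penalty paid before time $\theta$ depends on what happens after $\theta$. We account for this by moving the weights, so dynamic programming takes the form of two inequalities.

**Theorem 3.4** *Let $(x_0,\mu_0)\in\mathcal O$ and $0<2r<\min_i\mu_{0,i}$. Let $|x-x_0|<r$, $|\mu-\mu_0|_\infty\le r$ and $0<h\le r$. Set $\theta=h\wedge\inf\{t:|X_t-x_0|\ge r\}$.*

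*(i) Let $P$ be optimal in (5), let $\lambda:\mathbb R^n\times C\to[0,1]^N$ be Borel, and put $\mu(t)=\mu+\int_0^t\lambda\,dm$. Then*

$$U(x,\mu)\le\mathbb E^P\Big[\int_0^\theta e^{-\rho t}\big(\mu(t)\cdot g-\lambda\cdot D-d_A\big)\,dm+e^{-\rho\theta}U(X_\theta,\mu(\theta))\Big].$$

*(ii) Fix $c\in C$ and $q\in\mathbb R^N$, and let $X$ start at $x$ with constant control $c$. With $K$ independent of $x,\mu,h$,*

$$\begin{aligned}U(x,\mu)\ge\mathbb E\Big[&\int_0^\theta e^{-\rho t}\big(\mu\cdot g(X_t,c)-\beta(X_t,c,q)\big)\,dt\\&+e^{-\rho\theta}\inf_{|\nu|_\infty\le h}\big(U(X_\theta,\mu+\nu)-\nu\cdot q\big)\Big]-Kh^2.\end{aligned}$$

**Proof.** (i) We have $-\beta(X_t,c,W_t)\le\lambda\cdot W_t-\lambda\cdot D-d_A$. The term $\lambda\cdot D$ is integrable up to $\theta$, by (3) and $\Pi(P)<\infty$. As in (9),

$$\mathbb E\int_0^\theta e^{-\rho t}\lambda\cdot W_t\,dm=\mathbb E\int_0^\infty e^{-\rho t}\big(\mu(t\wedge\theta)-\mu\big)\cdot g\,dm.$$

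Insert these relations in (10). The terms referring to times after $\theta$ add up to $e^{-\rho\theta}(\mu(\theta)\cdot J(P^\theta)-\Pi(P^\theta))$, which is at most $e^{-\rho\theta}U(X_\theta,\mu(\theta))$.

(ii) For $|y-x_0|\le r$, apply (c) to $(\mu+\nu)\cdot J(P)-\Pi(P)-\nu\cdot q$ on $\{P\in\mathcal R(y):\Pi(P)<\infty\}$. Concavity in $P$ comes from Lemma 3.2. We get

$$\sup_{P\in\mathcal R(y)}\big\{\mu\cdot J(P)-\Pi(P)-h|J(P)-q|_1\big\}=\inf_{|\nu|_\infty\le h}\big\{U(y,\mu+\nu)-\nu\cdot q\big\}.\tag{11}$$

By (b), choose $h^2$-maximizers $P_y$ of the left side. Then $\mu\cdot J(P_y)$ is bounded below, so $\langle|g|_1\rangle_{P_y}$ is bounded by (6). Using $c$ up to $\theta$ and $P_{X_\theta}$ afterwards therefore defines a plan $P$.

Since $g(\cdot,c)$ is bounded on the ball and $\theta\le h$, on $\{t<\theta\}$ we have

$$e^{-\rho t}|W_t-q|_1\le Kh+\mathbb E\big[e^{-\rho\theta}|J(P_{X_\theta})-q|_1\,\big|\,\mathcal F_t\big].$$

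The function $\beta$ is $1$-Lipschitz in $w$ for $|\cdot|_1$. Hence

$$\mathbb E\int_0^\theta e^{-\rho t}\big(\beta(X_t,c,W_t)-\beta(X_t,c,q)\big)\,dt\le Kh^2+h\,\mathbb E\big[e^{-\rho\theta}|J(P_{X_\theta})-q|_1\big].$$

Combining this with $U(x,\mu)\ge\mu\cdot J(P)-\Pi(P)$, (10) and (11) gives the claim. ∎

## 4 The Hamilton-Jacobi Equation

We consider in $\mathcal O$ the penalized equation

$$\rho Z=\sup_{c\in C}\{L^cZ+\mu\cdot g(x,c)-\beta(x,c,\nabla_\mu Z)\}\tag{12}$$

and the constrained equation

$$\rho Z=\sup\{L^cZ+\mu\cdot g(x,c):\ c\in C,\ x\in A,\ D(x,c)\le\nabla_\mu Z\}.\tag{13}$$

Since $\mu\cdot g\le|\mu|_1(G^+-\ell)$, conditions (1) and (3) imply

$$f\cdot p+\tfrac12\operatorname{tr}(\sigma\sigma^TS)+\mu\cdot g\to-\infty\quad\text{as }|c|\to\infty,\tag{14}$$

locally uniformly in $(x,\mu)\in\mathcal O$, $p$ and $S$. Therefore the supremum in (12) is attained, and the Hamiltonian of (12) is finite and continuous.

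**Definition 4.1** *An upper semicontinuous function $Z$ with values in $[-\infty,\infty)$ is a subsolution of one of these equations if the following holds. Whenever $\varphi\in C^2$ and $Z-\varphi$ has a finite local maximum at a point, the equation holds there with $\le$ and with the derivatives of $\varphi$ in place of those of $Z$. A supersolution of (12) is a real valued lower semicontinuous function satisfying the reverse inequality at local minima. A solution is both.*

**Theorem 4.2** *Let Assumptions 2.1 and 2.2 hold.*

*(i) $U$ is continuous and is the only viscosity solution of (12) in $\mathcal G$.*

*(ii) For every $(x,\mu)\in\mathcal O$,*

$$V(x,\mu)=\lim_{s\downarrow0}\frac{U(x,s\mu)}s=\inf_{s>0}\frac{U(x,s\mu)}s.$$

*The region $E$ is the set where this limit is finite. It is closed, and an optimal plan exists at each of its points.*

*(iii) $V$ is the largest subsolution of (13) whose positive part belongs to $\mathcal G$.*

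The proof rests on two propositions.

**Proposition 4.3** *$U$ is a subsolution of (12), and its lower semicontinuous envelope $U_*$ is a supersolution.*

**Proof.** Let $U-\varphi$ have a local maximum equal to $0$ at $z_0=(x_0,\mu_0)$, and put $q=\nabla_\mu\varphi(z_0)$. Suppose the subsolution inequality fails. By continuity of the Hamiltonian there are $\gamma>0$ and a small $r>0$ such that, for $|x-x_0|\le r$, $|\mu-\mu_0|_\infty\le r$ and all $c$,

$$U\le\varphi,\qquad|\nabla_\mu\varphi-q|_1\le\gamma,\qquad L^c\varphi+\mu\cdot g-\beta(x,c,q)-\rho\varphi\le-2\gamma.$$

Take $\lambda_i(x,c)=1_{\{D_i(x,c)>q_i\}}$. Then

$$\lambda\cdot(\nabla_\mu\varphi-D)-d_A\le\gamma-\beta(x,c,q).$$

Apply Theorem 3.4(i) at $z_0$ with $h=r$, and Itô's formula to $e^{-\rho t}\varphi(X_t,\mu(t))$. The martingale term has zero mean by (1). We obtain

$$0\le\mathbb E\int_0^\theta e^{-\rho t}\big(L^c\varphi-\rho\varphi+\mu(t)\cdot g+\lambda\cdot(\nabla_\mu\varphi-D)-d_A\big)\,dm\le-\gamma\,\mathbb E\int_0^\theta e^{-\rho t}dt.$$

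This is impossible because $\theta>0$ a.s.

Now let $U_*-\varphi$ have a local minimum equal to $0$ at $z_0$, and again put $q=\nabla_\mu\varphi(z_0)$. Choose $z_k=(x_k,\mu_k)\to z_0$ with $0\le\gamma_k=(U-\varphi)(z_k)\to0$, and set $h_k=\sqrt{\gamma_k}+1/k$.

Fix $c\in C$ and a small $r$. Let $a(r)$ be the supremum of $|\nabla_\mu\varphi-q|_1$ over $|x-x_0|\le r$, $|\mu-\mu_0|_\infty\le2r$. For large $k$ and $|y-x_0|\le r$,

$$\inf_{|\nu|_\infty\le h_k}\big(U(y,\mu_k+\nu)-\nu\cdot q\big)\ge\varphi(y,\mu_k)-h_ka(r).$$

Theorem 3.4(ii) at $z_k$, with $h=h_k$, and Itô's formula give

$$\gamma_k\ge\mathbb E\int_0^{\theta_k}e^{-\rho t}\big[L^c\varphi-\rho\varphi+\mu_k\cdot g-\beta(\cdot,c,q)\big](X_t,\mu_k)\,dt-h_ka(r)-Kh_k^2.$$

The coefficients are bounded on the ball. Hence $\sup_{t\le\theta_k}|X_t-x_0|\to0$ in probability, and $\theta_k=h_k$ with probability tending to $1$. Divide by $h_k$, let $k\to\infty$, and then let $r\to0$. We get

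$$\rho\varphi(z_0)\ge L^c\varphi(z_0)+\mu_0\cdot g(x_0,c)-\beta(x_0,c,q).$$

Since $c$ was arbitrary, the proof is complete. ∎

**Proposition 4.4** *Let $Z$ be a subsolution and $Y$ a supersolution of (12), with $Z^+,Y^-\in\mathcal G$. Then $Z\le Y$.*

**Proof.** *Step 1: a barrier.* Fix $b>0$ and let $\mathcal O_b=\mathbb R^n\times(b,\infty)^N$. With $B=(N+1)/\delta$, set

$$\Psi(x,\mu)=(B+|\mu|_1)\psi(x)+|\mu|^2+\sum_i\frac1{\mu_i-b}+B'.$$

We claim that for large $B'$, on $\mathcal O_b\times C$,

$$\rho\Psi-L^c\Psi-\mu\cdot g-|(\nabla_\mu\Psi-D)^+|_1\ge1+\tfrac b2|g^-|_1.\tag{15}$$

Use (2) with $\varepsilon=b/(2B+2b)$, so that $\varepsilon(B+|\mu|_1)\le|\mu|_1/2$. Use also (3) and $g_i^-\ge\ell$. These give

$$\begin{aligned}(B+|\mu|_1)(\rho\psi-L^c\psi)&\ge2\delta(B+|\mu|_1)\psi-\tfrac12|\mu|_1\ell-K(1+|\mu|_1),\\-\mu\cdot g&\ge\tfrac12|\mu|_1\ell+\tfrac b2|g^-|_1-|\mu|_1(\delta\psi+K),\\-|(\nabla_\mu\Psi-D)^+|_1&\ge-(N+1)\psi-2|\mu|_1-K.\end{aligned}$$

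So the left side of (15) is at least $\frac b2|g^-|_1+\rho(|\mu|^2+B')-K(1+|\mu|_1)$, with $K$ independent of $B'$. This proves the claim.

*Step 2: a strict supersolution.* For $\eta\in(0,1)$ put $Y_\eta=(1-\eta)Y+\eta\Psi$. If $Y_\eta-\varphi$ has a local minimum, then so does $Y-\tilde\varphi$, where $\tilde\varphi=(\varphi-\eta\Psi)/(1-\eta)$. The identity

$$(1-\eta)(D-\nabla_\mu\tilde\varphi)=D-\nabla_\mu\varphi+\eta(\nabla_\mu\Psi-D)$$

implies

$$(1-\eta)\beta(x,c,\nabla_\mu\tilde\varphi)\le\beta(x,c,\nabla_\mu\varphi)+\eta|(\nabla_\mu\Psi-D)^+|_1.$$

Add $1-\eta$ times the inequality for $Y$ to $\eta$ times (15). At the minimum point we get, for every $c$,

$$\rho Y_\eta-L^c\varphi-\mu\cdot g+\beta(x,c,\nabla_\mu\varphi)\ge\eta\big(1+\tfrac b2|g^-|_1\big).\tag{16}$$

*Step 3: doubling the variables.* The growth conditions imply that $Z-Y_\eta\to-\infty$ at infinity and at $\partial\mathcal O_b$. Suppose its maximum is positive. Choose a compact $Q\subset\mathcal O_b$ whose interior contains all maximum points. Let $z=(x,\mu)$ and $z'=(x',\mu')$ maximize

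$$Z(z)-Y_\eta(z')-\tfrac\alpha2|z-z'|^2\quad\text{on }Q\times Q.$$

By [Crandall et al., 1992, Lemma 3.1], $\alpha|z-z'|^2\to0$ as $\alpha\to\infty$. For large $\alpha$ both points are interior, and $Z(z)>Y_\eta(z')$.

Theorem 3.2 of the same paper gives symmetric matrices $S,S'$ with

$$S\xi\cdot\xi-S'\xi'\cdot\xi'\le3\alpha|\xi-\xi'|^2\quad\text{for all }\xi,\xi',$$

such that $(\alpha(z-z'),S)$ is in the closed superjet of $Z$ at $z$ and $(\alpha(z-z'),S')$ is in the closed subjet of $Y_\eta$ at $z'$. The value $-\infty$ is harmless: replacing $Z$ by $\max\{Z,-M\}$ for large $M$ changes neither the maximum points nor these jets.

By continuity, the subsolution inequality extends to closed jets, and so does (16) for each $c$. Choose $c$ attaining the supremum in the inequality for $Z$, and subtract (16) for this $c$. By Assumption 2.1(ii) and (3),

$$\eta+\tfrac{\eta b}2|g^-(x',c)|_1\le K\alpha|x-x'|^2+\varpi(|x-x'|)+|\mu-\mu'|\big(K+|g^-(x',c)|_1\big).$$

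Here $K$ and the modulus $\varpi$ depend on $Q$ but not on $c$ or $\alpha$. For large $\alpha$ we have $|\mu-\mu'|\le\eta b/2$, so the unbounded term on the right is absorbed on the left. The remaining terms on the right tend to $0$, a contradiction.

Thus $Z\le Y_\eta$ on $\mathcal O_b$. Let $\eta\to0$ and then $b\to0$. ∎

**Proof of Theorem 4.2.** (i) Lemma 3.1 and Propositions 4.3 and 4.4 give $U\le U_*$. So $U$ is a continuous solution, and it is unique by Proposition 4.4.

(iii) Since $V\le U$, we have $V^+\in\mathcal G$. By scaling, $U_k$ solves (12) with $k\beta$ in place of $\beta$.

Let $V-\varphi$ have a finite local maximum at $z_0=(x_0,\mu_0)$. Adding $|z-z_0|^4$ to $\varphi$, we may assume it is strict on a closed ball. Let $z_k=(x_k,\mu_k)$ maximize $U_k-\varphi$ on that ball. If $z_k\to\bar z$ along a subsequence, then for each $j$

$$(V-\varphi)(z_0)\le\limsup_k(U_k-\varphi)(z_k)\le(U_j-\varphi)(\bar z).$$

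Letting $j\to\infty$ gives $\bar z=z_0$. So $z_k\to z_0$, and for large $k$ there is $c_k$ with

$$\rho V(z_0)+o(1)\le\rho U_k(z_k)\le L^{c_k}\varphi(z_k)+\mu_k\cdot g(x_k,c_k)-k\beta(x_k,c_k,\nabla_\mu\varphi(z_k)).$$

By (14) the $c_k$ are bounded, and therefore so is the term $k\beta$. A cluster point $c$ satisfies

$$\beta(x_0,c,\nabla_\mu\varphi(z_0))=0,\qquad\rho V(z_0)\le L^c\varphi(z_0)+\mu_0\cdot g(x_0,c).$$

Hence $V$ is a subsolution of (13).

Let $Z$ be any subsolution of (13) with $Z^+\in\mathcal G$. Then $Z(x,k\mu)/k$ has the same two properties, and in particular it is a subsolution of (12). Proposition 4.4 gives $Z(x,k\mu)/k\le U(x,\mu)$, that is, $Z\le U_k$. Letting $k\to\infty$ yields $Z\le V$.

(ii) In view of Proposition 3.3, only the closedness of $E$ remains. The functions $\underline D_i(x)=\inf_cD_i(x,c)$ are finite and continuous, by (3) and Assumption 2.1(ii).

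Let $z_0=(x_0,\mu_0)$ with $x_0\in E$. Let $z_\alpha=(x_\alpha,\mu_\alpha)$ maximize $V-\varphi_\alpha$ on a closed ball about $z_0$, where $\varphi_\alpha=\alpha|z-z_0|^2$. Then $z_\alpha\to z_0$. Since $V$ is homogeneous of degree one in $\mu$, for large $\alpha$ we have $V(z_\alpha)=\mu_\alpha\cdot\nabla_\mu\varphi_\alpha(z_\alpha)$. By (iii), $\nabla_\mu\varphi_\alpha(z_\alpha)\ge\underline D(x_\alpha)$. Upper semicontinuity now gives $V(z_0)\ge\mu_0\cdot\underline D(x_0)$. Hence

$$E=\{x:V(x,\mu_0)\ge\mu_0\cdot\underline D(x)\},\tag{17}$$

which is closed. ∎

**Remark 4.5** The theorem gives verification from both sides. If $Z$ is a subsolution of (13) and $Y$ a supersolution of (12), with $Z^+,Y^-\in\mathcal G$, then

$$Z(x,\mu)\le V(x,\mu)\le Y(x,s\mu)/s\qquad\text{for all }s>0.$$

The supremum of the lower bounds and the infimum of the upper bounds both equal $V$. In contrast with [BGS, Proposition 4.4], no knowledge of $E$ or of boundary values is required. ∎

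## 5 The Case of One Agent

In this section $N=1$. We write $v(x)=V(x,1)$, so that $V=\mu v$ and $v(x)=\lim_{s\downarrow0}U(x,s)/s$.

### 5.1 The equation in the state variable

Consider in $\mathbb R^n$, with subsolutions understood as in Definition 4.1,

$$\rho u=\sup\{L^cu+g(x,c):\ c\in C,\ x\in A,\ D(x,c)\le u(x)\}.\tag{18}$$

**Theorem 5.1** *(i) $v$ is the largest subsolution $u$ of (18) with $u^+=o(\psi)$ at infinity.*

*(ii) Let $v_*-\phi$ have a finite local minimum at $x_0$, where $\phi\in C^2$ and the envelope is taken in $\mathbb R^n$. Then*

$$\rho v_*(x_0)\ge L^c\phi(x_0)+g(x_0,c)$$

*for every $c$ such that $D(\cdot,c)\le v$ near $x_0$. In particular this holds whenever $D(x_0,c)<v_*(x_0)$.*

**Proof.** (i) If $\mu u(x)-\varphi$ has a finite local maximum at $(x_0,\mu_0)$, then $\partial_\mu\varphi(x_0,\mu_0)=u(x_0)$, and $\varphi(\cdot,\mu_0)/\mu_0$ is a test function for $u$. Conversely, if $\phi$ touches $u$ from above, then $\mu\phi$ touches $\mu u$ from above. So $u$ is a subsolution of (18) exactly when $\mu u$ is a subsolution of (13). Apply Theorem 4.2(iii).

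(ii) We use the bump construction of [Ishii, 1987]. Normalize $\phi(x_0)=v_*(x_0)$ and suppose the inequality fails. Since $v_*(x_0)$ is finite, a small ball of radius $r$ about $x_0$ lies in $E\subset A$. For $r$ and $0<\gamma<(r/2)^4$ small, the function $\tilde\phi=\phi+\gamma-|x-x_0|^4$ satisfies $\rho\tilde\phi<L^c\tilde\phi+g(\cdot,c)$ on the ball. Also $\tilde\phi<v$ for $r/2\le|x-x_0|\le r$.

Let $u=\max\{v,\tilde\phi\}$ on the ball and $u=v$ elsewhere. Where $u=v$, a test function for $u$ is one for $v$. Where $u>v$, it is one for $\tilde\phi$, and $c$ is allowed in (18) because $D(\cdot,c)\le v<u$. So $u$ is a subsolution. It exceeds $v$ at some points near $x_0$, contradicting (i). ∎

### 5.2 Equivalence with a mixed constraints problem

The set $\Gamma=\{(x,c):D(x,c)\le v(x)\}$ is closed. Let $\mathcal R_\Gamma(x)$ consist of the plans in $\mathcal R(x)$ with $(X_t,c)\in\Gamma$ almost everywhere. This constraint does not involve the future of the plan.

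**Theorem 5.2** *We have $\mathcal C(x)\subset\mathcal R_\Gamma(x)$. Maximizing $J$ over either set gives the same value and the same optimal plans. For $x\in E$ and $T\ge0$,*

$$v(x)=\max_{P\in\mathcal R_\Gamma(x)}\mathbb E^P\Big[\int_0^Te^{-\rho t}g\,dm+e^{-\rho T}v(X_T)\Big].$$

**Proof.** If $P\in\mathcal C(x)$, then (10) gives $\Pi(P^t)=0$ a.s., so $W_t=J(P^t)\le v(X_t)$. This proves the inclusion. Thus $\Phi(x)=\sup_{\mathcal R_\Gamma(x)}J$ satisfies $\Phi\ge v$.

The condition $\langle1_{\Gamma^c}\rangle_P=0$ is weakly closed. By Lemmas 3.1 and 3.2, $\Phi$ is upper semicontinuous and is attained wherever it is finite. By (b), choose optimal plans $P_y$ measurably.

Let $P\in\mathcal R_\Gamma(x)$. Then $P^T\in\mathcal R_\Gamma(X_T)$ a.s., so $W_T\le\Phi(X_T)$. Continue $P$ after time $T$ by $P_{X_T}$. By (6),

$$\langle|g|\rangle_{P_{X_T}}\le K(\psi(X_T)+|W_T|),$$

and the right side is integrable by (7) and Fatou's lemma. So the result belongs to $\mathcal R_\Gamma(x)$, and

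$$\Phi(x)\ge\mathbb E^P\Big[\int_0^Te^{-\rho t}g\,dm+e^{-\rho T}\Phi(X_T)\Big]\ge J(P).\tag{19}$$

If $P$ is optimal for $\Phi$, equality holds in (19), and hence $W_T=\Phi(X_T)$ a.s. for each $T$. It follows that, almost everywhere,

$$W_t=\Phi(X_t)\ge v(X_t)\ge D(X_t,c),\qquad X_t\in E\subset A.$$

So $P\in\mathcal C(x)$ and $\Phi=v$. The last assertion is now (19). ∎

When $D$ does not depend on $c$, (17) gives $\Gamma=E\times C$. Theorem 5.2 then reduces to the equivalence with a state constraints problem, found for deterministic dynamics in [BGS, Theorem 5.1].

### 5.3 Ordinary controls

**Theorem 5.3** *Let $N=1$, $\sigma=0$ and $x\in E$. Then some optimal plan is a Dirac mass. Suppose also that the sets*

$$Q(y,w)=\{(f(y,c),a):\ c\in C,\ D(y,c)\le w,\ a\le g(y,c)\},\qquad y\in A,\ w\in\mathbb R,\tag{20}$$

*are convex. Then some optimal plan is an ordinary locally integrable control. In this case $v$ and $E$ coincide with the value function and the feasible region for ordinary controls.*

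**Proof.** Let $P$ be optimal. Since $\sigma=0$, for $P$-almost every $\omega$ we have $\delta_\omega\in\mathcal R_\Gamma(x)$, and so $J(\delta_\omega)\le v(x)$. The average of these payoffs is $v(x)$. Hence almost every $\delta_\omega$ is optimal in $\mathcal R_\Gamma(x)$, and it is incentive compatible by Theorem 5.2.

Fix such an $\omega=(X,m)$, with continuation payoff $W$. For almost every $t$, the barycenter $(\dot X_t,\int g\,m_t(dc))$ lies in the convex set $Q(X_t,W_t)$. By (b) there is a measurable $c(t)$ with

$$f(X_t,c(t))=\dot X_t,\qquad g(X_t,c(t))\ge\int g\,m_t(dc),\qquad D(X_t,c(t))\le W_t.$$

Its discounted payoff is integrable by the middle inequality and (3), and $c(\cdot)$ is locally integrable by (1). Its continuation payoff is at least $W_t$. So it is incentive compatible and optimal. ∎

If $D$ does not depend on $c$, convexity of (20) follows from convexity of the sets $(f,g)(y,C)$. This is the condition in [BGS, Assumption 2.4(i)].

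## 6 Examples

### 6.1 Investment with noise and a nonconcave technology

Let $N=1$, $A=[0,\infty)$, $C=\mathbb R$ and

$$f=c-\kappa x,\qquad\sigma=\sigma_0x,\qquad g=F(x)-bc-\tfrac\gamma2c^2,$$

where $\kappa\ge0$, $\gamma>0$ and $F$ is continuous with at most linear growth. Let $D$ satisfy the continuity conditions of Assumption 2.1, with $D^-(x,c)+|D(x,0)|\le K(1+|x|)$. The model of [BGS, Section 6.2] is the case of linear $F$, constant $D$ and $\sigma_0=0$.

Here $\ell\ge\frac\gamma4c^2-K(1+|x|)$, which gives (1). Take $\psi=(1+x^2)^{p/2}$, with $p\in(1,2)$ so close to $1$ that $p(p-1)\sigma_0^2<2\rho$. Then

$$x^2\psi''\le p(p-1)\psi+K,\qquad c\psi'\le\varepsilon c^2+K_\varepsilon(1+x^2)^{p-1},\qquad(1+x^2)^{p-1}=o(\psi).$$

So (2) and (3) hold, and Theorems 4.2, 5.1 and 5.2 apply for every $\rho>0$.

### 6.2 No local equation in the state alone is enough

A *notion of solution* assigns to each one agent problem a set of functions $u:\mathbb R^n\to[-\infty,\infty)$. Call it *local* if $u$ solves a problem whenever every point has a neighborhood on which $u$ and the data agree with a solution and the data of some problem. Viscosity and bilateral inequalities written in terms of the data are local. So are pointwise boundary conditions of this kind on $\partial A$ or on $\partial\{u>-\infty\}$.

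**Proposition 6.1** *Consider deterministic one agent problems satisfying Assumptions 2.1 and 2.2, with the sets (20) convex. Suppose a local notion of solution accepts the value function of every such problem. Then one of these problems, with $E=A$ a closed disc, has two different solutions that are Lipschitz on $A$ and equal to $-\infty$ outside.*

**Proof.** Let $A$ be the closed unit disc in $\mathbb R^2$, $C=[0,1]$ and $\rho=1$. Set

$$f=(-x_2,x_1),\qquad r(x)=\min\{1,(|x|-\tfrac12)^+\},\qquad g=r(x)c.$$

Consider three outside options, indexed by $j\in\{0,+,-\}$:

$$D^j=r(x)\min\{2c,\tfrac12+2\chi_j(x)\},\qquad\chi_0=0,\qquad\chi_\pm=\min\{1,(\pm8x_1-1)^+\}.$$

The assumptions hold with $\psi=1+|x|^2$. The sets (20) are convex because $D^j$ is nondecreasing in $c$. Denote the value functions by $v^j$. By Theorem 5.3 they can be computed with ordinary controls.

The function $r$ is constant along trajectories. The control $c\equiv1$ is admissible for $D^0$, so $v^0=r$ on $A$.

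We claim that $v^\pm=0$ on $A$. The control $c\equiv0$ is admissible, and the claim is clear for $|x|\le\frac12$. Let $|x|>\frac12$, take any admissible control, and put $w=W/r\in[0,1]$. Then $\dot w=w-c$. If $\chi_\pm=1$ or $w<\frac12$, the constraint forces $2c\le w$, and hence $\dot w\ge w/2$.

The trajectory spends arbitrarily late intervals $[T,T+\pi/2]$ in $\{\chi_\pm=1\}$. For such $T$ we get $w(T)\le e^{-\pi/4}<\frac12$. Since $w$ cannot decrease while it is below $\frac12$, we have $w<\frac12$ on all of $[0,T]$. Hence $w(0)\le e^{-T/2}$. Letting $T\to\infty$ proves the claim.

Now $D^0=D^\pm$ on the open sets $\{\pm x_1<\frac18\}$, which cover the plane. By locality, the function $v^+=v^-$ solves the problem with outside option $D^0$. So does $v^0$, and the two functions differ. ∎

### 6.3 The role of the assumptions

In the next three examples $N=1$, $\sigma=0$ and $\rho=1$.

**Growth.** Take the saving problem of [BGS, Remark 6.2], with the ratio of consumption to capital as a bounded control:

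$$A=[0,\infty),\quad C=[0,2],\quad f=(1-c)x,\quad g=2\sqrt{cx^+},\quad D=2.$$

By [BGS, Proposition 6.1(i)], the control $c\equiv1$ is optimal, $E=[1,\infty)$ and $v=2\sqrt x$ on $E$. Assumption 2.2 holds with $\psi=(1+x^2)^{p/2}$ for every $p\in(\frac12,1)$. So $v$ dominates every subsolution of (18) whose positive part is $O(|x|^p)$ for some $p<1$.

The exponent $p=1$ cannot be allowed. Let $u=x+1$ on $[1,\infty)$, the second solution found in [BGS], and let $u=-\infty$ elsewhere. Choosing $c=1/x$ shows that $u$ is a subsolution of (18), and $u>v$ for $x>1$.

**Convexity.** Let $A=\{0\}\subset\mathbb R^2$ and $g=D=0$. Compare $f=(\cos c,\sin c)$, $c\in[0,2\pi]$, with $f=c$, $c$ in the closed unit disc. The two problems have the same equations (12) and (18), but only the second has an admissible ordinary control. So without a condition such as convexity of (20), these equations cannot determine the value over ordinary controls.

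**Free unbounded controls.** Let $S$ be the graph of $w(t)=\sum_{j\ge1}4^{-j}\cos(8^jt)$. This function is Hölder continuous with exponent $2/3$ and nowhere differentiable [Hardy, 1916]. Take

$$A=\mathbb R^2,\quad C=\mathbb R,\quad f=(1,c),\quad g=0,\quad D=\min\{1,\operatorname{dist}(x,S)\}.$$

An admissible trajectory would be absolutely continuous and would run along $S$, which is impossible. So $E=\emptyset$, and Assumptions 2.1, 2.2 and 2.4 of [BGS] hold.

Nevertheless, the function equal to $0$ on $S$ and $-\infty$ elsewhere is a subsolution of (18). To see this, let $\phi\in C^2$ have a local minimum relative to $S$ at $x$. If $\phi_{x_2}(x)\ne0$, the supremum in (18) is $+\infty$. Otherwise

$$0\le\phi(x_1+t,w(x_1+t))-\phi(x)=t\phi_{x_1}(x)+O(|t|^{4/3}),$$

so $\nabla\phi(x)=0$ and the supremum is $0$. Thus Theorem 5.1(i) is false under the assumptions of [BGS] alone, even for subsolutions bounded above.

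## 7 Conclusions

Under Assumptions 2.1 and 2.2, the incentive constrained problem over relaxed and randomized plans is determined by a single well posed equation. Its solution yields both the value function and the feasible region, without controllability or boundary data. For one agent, the value function is the maximal subsolution of suitable growth of (18), and the forward looking constraint is equivalent to the pointwise constraint $D(x,c)\le v(x)$. No local condition in the state alone can replace maximality in general. We have not obtained a rate for the convergence of $U(x,s\mu)/s$, and we have not treated impulsive controls.

## References

[Aldous, 1978] Aldous, D. Stopping times and tightness. *Ann. Probab.*, 6:335–340.

[Altarovici, Bokanowski and Zidani, 2013] Altarovici, A., Bokanowski, O. and Zidani, H. A general Hamilton-Jacobi framework for non-linear state-constrained control problems. *ESAIM Control Optim. Calc. Var.*, 19:337–357.

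[Barucci, Gozzi and Święch, 1998] Barucci, E., Gozzi, F. and Święch, A. Incentive compatibility constraints and dynamic programming in continuous time. Report n. 129, Università di Pisa. Later in *J. Math. Econom.*, 34 (2000). Statement numbers refer to the report.

[Bertsekas and Shreve, 1978] Bertsekas, D. and Shreve, S. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press.

[Bloise and Siconolfi, 2022] Bloise, G. and Siconolfi, P. A Negishi approach to recursive contracts. *Econometrica*, 90:2821–2855.

[Bokanowski, Picarelli and Zidani, 2016] Bokanowski, O., Picarelli, A. and Zidani, H. State-constrained stochastic optimal control problems via reachability approach. *SIAM J. Control Optim.*, 54:2568–2593.

[Crandall et al., 1992] Crandall, M.G., Ishii, H. and Lions, P.L. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27:1–67.

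[El Karoui et al., 1987] El Karoui, N., Nguyen, D.H. and Jeanblanc-Picqué, M. Compactification methods in the control of degenerate diffusions: existence of an optimal control. *Stochastics*, 20:169–219.

[Fan, 1953] Fan, K. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47.

[Gozzi, Monte and Tessitore, 2018] Gozzi, F., Monte, R. and Tessitore, M.E. On the dynamic programming approach to incentive constraint problems. In *Control Systems and Mathematical Methods in Economics.* Springer.

[Ha, Jeon and Kim, 2026] Ha, G., Jeon, J. and Kim, T. Consumption and investment when welfare floors change over time. arXiv:2610.09263.

[Hardy, 1916] Hardy, G.H. Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.*, 17:301–325.

[Ishii, 1987] Ishii, H. Perron's method for Hamilton-Jacobi equations. *Duke Math. J.*, 55:369–384.

[Marcet and Marimon, 2019] Marcet, A. and Marimon, R. Recursive contracts. *Econometrica*, 87:1589–1631.

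[Miao and Zhang, 2015] Miao, J. and Zhang, Y. A duality approach to continuous-time contracting problems with limited commitment. *J. Econom. Theory*, 159:929–988.

[Pavoni, Sleet and Messner, 2018] Pavoni, N., Sleet, C. and Messner, M. The dual approach to recursive optimization: theory and examples. *Econometrica*, 86:133–172.

[Rustichini, 1998] Rustichini, A. Dynamic programming solution of incentive constrained problems. *J. Econom. Theory*, 78:329–354.

[Shen, Kübler and Zhou, 2025] Shen, C., Kübler, F. and Zhou, Z. Recursive contracts in non-convex environments. arXiv:2511.20303.

[Stroock and Varadhan, 1979] Stroock, D.W. and Varadhan, S.R.S. *Multidimensional Diffusion Processes.* Springer.
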